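# The Price of a Partial Dictionary: Competitive Ratio Θ(n^{3/8}) for Irrevocable Low-Rank Representation of Bounded High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Representation (LRR) expresses $n$ samples in $\mathbb R^p$ in terms of themselves, minimizing the nuclear norm of the coefficients plus the entrywise $\ell_1$ norm of the error. Shen, Li and Xu proposed to compute it online, fixing the coefficients and the error of each sample on arrival. We determine what this costs for algorithms that stay feasible and never revise their output, on polynomially bounded data. Every such algorithm, even with randomness and unlimited memory, can be forced to exceed the batch optimum by a factor $\Omega(n^{1/4}+n^{1/8}\min\{p,n\}^{1/4})$. A deterministic greedy algorithm, which stores the past samples, matches this bound within $O(\sqrt{\log n})$ in every dimension. For $p=\Omega(n)$ it matches within a constant, so the optimal ratio is $\Theta(n^{3/8})$. Up to logarithmic factors, the lower bound also holds for i.i.d. samples from a distribution depending on $n$. If the error may be recomputed at the end, the ratio is still $\Omega(n^{1/6}+\min\{p,n\}^{1/3})$.

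## 1 Introduction

LRR [8] is a standard convex method for clustering data drawn from a union of subspaces. Given $Z=(z_1,\dots,z_n)\in\mathbb R^{p\times n}$ and $\lambda>0$, it solves

$$\mathrm{OPT}(Z)=\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad Z=ZX+E. \tag{1.1}$$

Because $X$ has $n^2$ entries, Shen, Li and Xu [11] introduced an online method, OLRSC. It writes $X=UV^\top$ and, when $z_t$ arrives, produces the $t$-th rows of $U$ and $V$ and the $t$-th column of $E$. They single out the *partial dictionary* as the main obstacle: the dictionary is $Z$ itself, and only part of it has been seen when a sample is coded. Their guarantee is asymptotic stationarity of an auxiliary basis. It does not bound the value of (1.1) at the output.

In this paper, we ask how good such a bound could be, for this or any other online algorithm. The answer is governed by

$$\rho(p,n)=n^{1/4}+n^{1/8}\min\{p,n\}^{1/4}. \tag{1.2}$$

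This quantity is of order $n^{1/4}$ for $p\le\sqrt n$, and it grows to order $n^{3/8}$ at $p=n$.

A scalar example shows why a polynomial loss occurs. Let $\lambda=1$, and let the first $n-1$ samples equal $1/(n-1)$. Their LRR value is $1$. Now append the sample $n^{-1/4}$. A batch solver can declare this sample to be error and still use it to represent all the others, at a total cost of about $2n^{-1/4}$. An online solver has already paid $1$.

**Technical Challenges.** To go beyond $n^{1/4}$, the lower bound must combine this effect with sparse corruptions that make the early samples a poor dictionary for one another. For the upper bound, the usual primal-dual argument fails. The dual of (1.1) bounds the spectral norm of $Z^\top Y$, but an online algorithm chooses the column $y_t$ before seeing later samples. It therefore controls only the upper triangle of this matrix. We must bound the trace of $Z^\top Y$ from that triangle and from the existence of a cheap batch solution.

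We make three contributions, all for polynomially bounded data.

1. We construct a stream on which every feasible, irrevocable algorithm loses a factor $\Omega(\rho)$.
2. We prove that a smoothed greedy algorithm loses at most $O(\min\{\rho\sqrt{\log n},\,n^{3/8}\})$. The main tool is a trace inequality for matrices with a bounded upper triangle.
3. We show that a polynomial loss remains for i.i.d. data, and also for algorithms that commit only to $X$. The latter class contains one pass of OLRSC with any parameters.

### 1.1 Related Work

The analysis in [11] follows online dictionary learning [9] and online robust PCA [5], which study limits of the iterates on i.i.d. data. We know of no earlier upper or lower bound on the competitive ratio of (1.1).

Several neighboring problems do have worst-case online guarantees. These include PCA and column subset selection [2], and $\ell_p$ subset selection [13]. Nikolov, Tang and Ullman [10] factor a matrix online, competing with its $\gamma_2$ norm up to logarithmic factors. That benchmark can only grow as data arrive. The value of (1.1) can fall, and this is the source of our polynomial bounds.

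Some of our ingredients come from earlier work. Stacking a dense low-rank matrix on an identity block is the device of Song, Woodruff and Zhong [12] for lower bounds on $\ell_1$ column subset selection. We use quadratic-phase sequences [1] for the dense block. Greedy optimization of a smoothed objective is an established online technique [4]. The spectral bound in Proposition 4.4 is known, up to constants, from the analysis of full-matrix AdaGrad by Xie et al. [14], and we include a short proof. Our trace inequality combines the classical determinant bounds of Carleman and Weyl. Its use resembles the log-determinant bound on online leverage scores [3].

## 2 Notations and Problem Setup

For a matrix $M$, we write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values. The spectral, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|M\|$, $\|M\|_*$, $\|M\|_F$ and $\|M\|_1$. The strictly upper triangular part is $\mathrm{up}(M)$. The columns indexed by a set $T$ form $M_T$, and $[t]=\{1,\dots,t\}$. Standard basis vectors are denoted by $f_i$. We abbreviate $\rho=\rho(p,n)$ and $p'=\min\{p,n\}$.

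Replacing $(Z,E)$ by $(\lambda Z,\lambda E)$ reduces (1.1) to $\lambda=1$. We use this normalization from now on.

**Definition 2.1.** An *online algorithm* knows $p$ and $n$. After reading $z_t$, it holds $X^{(t)}\in\mathbb R^{t\times t}$ and $E^{(t)}\in\mathbb R^{p\times t}$ with two properties.

1. Feasibility: $Z_{[t]}=Z_{[t]}X^{(t)}+E^{(t)}$.
2. Irrevocability: $X^{(t-1)}$ is the leading block of $X^{(t)}$, and $E^{(t-1)}$ consists of the leading columns of $E^{(t)}$.

Its cost is $\mathrm{ALG}(Z)=\|X^{(n)}\|_*+\|E^{(n)}\|_1$. It is *$r$-competitive* on a class of streams if $\mathbb E\,\mathrm{ALG}(Z)\le r\,\mathrm{OPT}(Z)$ throughout the class.

Consider any algorithm that emits $(u_t,v_t,e_t)$ at time $t$, with codes of any length, and always ends with $Z=ZUV^\top+E$. It satisfies Definition 2.1. Feasibility at time $t$ follows by considering the stream whose remaining samples are zero.

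Neither norm in the cost increases on passing to a submatrix. Hence every run of an online algorithm satisfies

$$\mathrm{ALG}(Z)\ge \mathrm{OPT}(Z_{[t]})\qquad\text{for all }t\in[n]. \tag{2.1}$$

## 3 Algorithm

Algorithm 1 chooses each column of $X$ greedily. It replaces $\|X\|_*$ by the smooth function $\mathrm{Tr}\,(\delta^2I+XX^\top)^{1/2}$.

> **Algorithm 1** Smoothed Greedy LRR
>
> **Input:** samples $z_1,\dots,z_n$.
>
> **Output:** $X=(x_1,\dots,x_n)$ and $E=(e_1,\dots,e_n)$.
>
> Set $\delta=n^{-2}$ and $N_0=\delta^2I_n$. For $t=1,\dots,n$:
>
> 1. Among vectors $x\in\mathbb R^n$ supported on $[t]$, choose
> $$x_t\in\arg\min_x\ \mathrm{Tr}\,(N_{t-1}+xx^\top)^{1/2}+\|z_t-Zx\|_1. \tag{3.1}$$
> 2. Set $e_t=z_t-Zx_t$ and $N_t=N_{t-1}+x_tx_t^\top$.

By the support condition, (3.1) involves only samples already seen. The matrix $X$ is upper triangular, so Definition 2.1 holds. The first term of (3.1) is the nuclear norm of the matrix $(N_{t-1}^{1/2},x)$. Each step is thus a coercive convex program, which we take to be solved exactly.

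The algorithm stores the samples and an $n\times n$ matrix. Its purpose is to show that our lower bound, which allows unlimited memory, has the right order.

## 4 Main Results and Proof Sketch

### 4.1 Assumptions

1. Streams are *admissible*: $\|z_t\|_1\le n^\alpha$ for all $t$, where $\alpha\ge1$ is a fixed constant.
2. The length $n$ exceeds a suitable absolute constant.

The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending at most on $\alpha$.

### 4.2 Main Theorem

**Theorem 4.1 (Competitive ratio).** *Under Assumptions 1 and 2, the following hold for every $p\ge1$.*

1. *There is a stream with all $\|z_t\|_1\le3$ on which every run of every online algorithm satisfies*
$$\mathrm{ALG}(Z)\ge c\,\rho\,\mathrm{OPT}(Z)\qquad\text{and}\qquad \mathrm{ALG}(Z)\ge p'/8.$$
2. *On every admissible stream, Algorithm 1 satisfies*
$$\mathrm{ALG}(Z)\le C\min\{\rho\sqrt{\ln n},\ n^{3/8}\}\,\mathrm{OPT}(Z).$$

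*In particular, the optimal competitive ratio on admissible streams is $\Theta(n^{3/8})$ when $p=\Omega(n)$.*

The second inequality in part 1 shows that an additive allowance of $o(p')$ does not remove the lower bound. The theorem also has a consequence for batch LRR.

**Corollary 4.2 (Deleting samples).** *Deleting columns from an admissible $Z$ multiplies $\mathrm{OPT}$ by at most $C\min\{\rho\sqrt{\ln n},n^{3/8}\}$. For some admissible $Z$, a deletion multiplies it by at least $c\rho$.*

**Remark 4.1.** Some bound on magnitudes is necessary. Take $p=1$ and $z_t=(6n)^t$, so that $\mathrm{OPT}\le1$. If $\mathrm{ALG}\le n$, all entries of $X$ and $E$ have absolute value at most $n$. Feasibility at time $t$ then forces $X_{tt}\ge2/3$. Hence $\mathrm{ALG}\ge 2n/3$ in every case.

**Remark 4.2.** Theorem 4.1 does not conflict with the stationarity statement of [11]. That statement concerns a limiting loss in which the term linking the basis to $ZU$ has vanished.

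### 4.3 Proof Outline

Complete proofs are in Appendix B. We begin with the hard streams.

Call $G=(g_1,\dots,g_P)\in[-1,1]^{k\times P}$ a *$(k,P,q,\mu)$-frame* if $k\le2q$, $0\le\mu\le1$, and

$$\|g_j\|_2^2=q,\qquad |\langle g_j,g_l\rangle|\le\mu q\quad(j\ne l).$$

Suppose $k,P\le n/2$. Put $w=\lfloor n/(2P)\rfloor$, so that $n/4\le wP\le n/2$. For an amplitude $1\le h\le n^{1/3}$, define

$$b_j=\frac1w\begin{pmatrix}h\,g_j/q\\ \mu f_j\end{pmatrix}\in\mathbb R^{k+P}. \tag{4.1}$$

The lower block is omitted if $\mu=0$. Thus $b_j$ is a point of a $k$-dimensional subspace with at most one corrupted entry.

Let $B$ contain $w$ copies of each $b_j$, and call its upper and lower row blocks $B^{\rm c}$ and $B^{\rm e}$. The stream $Z^\eta$ consists of $B$, then the $k$ *spikes* $\eta f_1,\dots,\eta f_k$, then zero columns up to length $n$. We add zero rows if the dimension is below $p$.

**Proposition 4.3 (Hard streams).** *We have $\mathrm{OPT}(B)=P$, and every $X$ satisfies*

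$$P\le\|X\|_*+\tfrac1h\|B^{\rm c}(I-X)\|_1+\|B^{\rm e}(I-X)\|_1. \tag{4.2}$$

*Moreover, for some $\eta$ the stream $Z^\eta$ is admissible and*

$$\frac{\mathrm{OPT}(Z^\eta)}{P}\le\mu+\min\Big\{4\sqrt{hk/P}\;n^{-1/4},\ \frac{2k}{P}\Big\}. \tag{4.3}$$

There are frames with $\mu$ of order $k^{-1/2}$. For $h=1$, balancing $\mu$ against the first term of the minimum gives $k\approx P^{1/2}n^{1/4}$. The resulting ratio is of order $P^{1/4}n^{1/8}$.

For the upper bound, we first extract dual vectors from the greedy steps. Let $\kappa=3+2\ln n$.

**Proposition 4.4 (Dual vectors).** *For every stream there is $Y=(y_1,\dots,y_n)$ such that, with $\omega_t=\langle z_t,y_t\rangle$,*

$$\|y_t\|_\infty\le1,\qquad 0\le\omega_t\le1,\qquad\|\mathrm{up}(Z^\top Y)\|\le\kappa, \tag{4.4}$$

*and Algorithm 1 has cost at most $\sum_t\omega_t+1/n$.*

The next inequality compensates for having no such bound on the lower triangle.

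**Proposition 4.5 (Trace inequality).** *Let $M=R+S$ be real square matrices and let $\theta>0$. Suppose that $\|\mathrm{up}(M)\|\le\theta/2$ and that $0\le R_{tt}\le\theta$ for all $t$. Then*

$$\mathrm{Tr}\,R\le2\theta\sum_i\ln\Big(1+\frac{4\sigma_i(R)}\theta\Big)+\frac{4\|S\|_F^2}{\theta}.$$

A batch solution splits $Z^\top Y$ into three parts. The first has low rank. The second has a small sum of square roots of singular values. The third has small Frobenius norm after the heavily corrupted samples are discarded and the others are grouped by the size of $\omega_t$. Taking the first two parts as $R$ and optimizing $\theta$ gives the following.

**Proposition 4.6 (Triangular weak duality).** *If $Z$ is admissible and $Y$ satisfies (4.4), then*

$$\sum_t\omega_t\le C\min\{\rho\sqrt{\ln n},\ n^{3/8}\}\,\mathrm{OPT}(Z).$$

Propositions 4.4 and 4.6 give the upper bound apart from the additive $1/n$, which we remove by a direct estimate.

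## 5 Extension to Other Online Models

OLRSC enforces its constraints through penalties, so its output need not be exactly feasible. To cover it, call an algorithm *weakly online* if it fixes $X_{st}$ by time $\max\{s,t\}$ and is charged $\|X\|_*+\|Z-ZX\|_1$ at the end. Such an algorithm may use later samples to repair earlier errors. One pass of OLRSC, with $X_{st}=\langle u_s,v_t\rangle$, is weakly online for every rank and every choice of penalties.

**Theorem 5.1 (Recomputed errors).** *Under Assumption 2, every randomized weakly online algorithm has competitive ratio at least $c\,(n^{1/6}+\min\{p,n\}^{1/3})$ on admissible streams.*

The analysis in [11] assumes i.i.d. samples with norms bounded above and below and nondegenerate second moments. The lower bound for Definition 2.1 survives in that setting, with a distribution, and hence norm bounds, that depend on $n$.

**Theorem 5.2 (I.i.d. samples).** *Under Assumption 2, for every $p$ there is a finitely supported distribution on nonzero vectors, in some dimension at most $p$, with the following properties. Its vectors have $\ell_1$ norm at most $3$, and its second moment matrix is nonsingular. With probability at least $3/4$ over $n$ independent samples, every online algorithm in the sense of Definition 2.1 satisfies*

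$$\mathrm{ALG}(Z)\ge \frac{c\,\rho}{\ln^3n}\,\mathrm{OPT}(Z).$$

## 6 Conclusion

For polynomially bounded data, we determined the competitive ratio of feasible, irrevocable LRR up to a constant when $p=\Omega(n)$, and up to $O(\sqrt{\log n})$ in every dimension. The loss is polynomial regardless of memory. A constant-factor guarantee for (1.1) therefore requires revising earlier output or restricting the data further.

We have not closed the logarithmic gap for small $p$, and we do not know whether Theorem 5.1 is tight. It is also open whether the optimal ratio can be attained with memory comparable to that of OLRSC.

## A Proof Preliminaries

**Lemma A.1 (Weyl and Horn; see [7, Section 3.3]).** *For matrices of compatible sizes:*

1. *If $\operatorname{rank}R_1\le r$, then $\sigma_{i+r}(R_1+R_2)\le\sigma_i(R_2)$.*
2. *$\sum_i\sigma_i(M_1M_2)^{1/2}\le\sum_i\big(\sigma_i(M_1)\sigma_i(M_2)\big)^{1/2}\le\big(\|M_1\|_*\|M_2\|_*\big)^{1/2}$.*

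**Lemma A.2 (Chernoff and Hoeffding; see [6]).** *A binomial variable is at least $x$ with probability at most $2^{-x}$, provided $x$ is at least six times its mean. A sum of $s$ values drawn without replacement from a list in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2s)}$.*

**Lemma A.3 (Classical frames).** *If $P$ is a power of two, there is a $(P,P,P,0)$-frame. If $q$ is an odd prime and $P\le q^2$, there is a $(2q,P,q,q^{-1/2})$-frame.*

*Proof.* The first is a Hadamard matrix. For the second, take $P$ of the $q^2$ vectors $(e^{2\pi\mathrm i(rx^2+sx)/q})_{x\in\mathbb F_q}$, where $r,s\in\mathbb F_q$, and list their real and imaginary parts. Each has squared norm $q$. The inner product of two distinct vectors is either zero or the real part of a quadratic Gauss sum, which has modulus $\sqrt q$. ∎

**Lemma A.4.** *If $F,K$ are real square matrices and $\mathrm{Tr}\,F=0$, then*

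$$|\det(I+F+K)|\le e^{\|F\|_F^2/2}\prod_i\big(1+2\sigma_i(K)\big).$$

*Proof.* Let $(v_i)$ be an orthonormal basis of right singular vectors of $K$. Put

$$\chi_i=\tfrac12\big(1+\|(I+F)v_i\|_2^2\big)=1+\langle v_i,Fv_i\rangle+\tfrac12\|Fv_i\|_2^2 .$$

Then $\chi_i\ge\|(I+F)v_i\|_2$ and $\chi_i\ge1/2$. Therefore

$$\|(I+F+K)v_i\|_2\le \chi_i+\sigma_i(K)\le \chi_i\big(1+2\sigma_i(K)\big).$$

Also $\sum_i\ln\chi_i\le\sum_i(\chi_i-1)=\|F\|_F^2/2$. Hadamard's determinant inequality finishes the proof. ∎

## B Proof Details

### B.1 Proof of Proposition 4.3

Define $y_j=(g_j/h;\ \varphi_j)$, where

$$\varphi_j(j)=0,\qquad \varphi_j(l)=-\frac{\langle g_j,g_l\rangle}{\mu q}\quad(l\ne j).$$

The block $\varphi_j$ is omitted if $\mu=0$. The upper entries of $y_j$ are bounded by $1/h$ and the lower entries by $1$. By (4.1), $\langle b_l,y_j\rangle$ equals $1/w$ if $l=j$ and $0$ otherwise.

Let $Y$ have the column $y_j$ wherever $B$ has $b_j$. Then $\Pi=B^\top Y$ averages over the copies of each $b_j$. It is an orthogonal projection of rank $P$. For every $X$,

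$$P=\langle Y,B\rangle=\langle\Pi,X\rangle+\langle Y,B(I-X)\rangle,$$

which gives (4.2). Since $h\ge1$, it follows that $\mathrm{OPT}(B)\ge P$. Equality holds because $B\Pi=B$.

Next, $\|B^{\rm e}\|_1=\mu P$ and $\|B^{\rm c}\|_F^2=h^2P/(wq)$. Using $k\le2q$ and $wP\ge n/4$, we get

$$\|B^{\rm c}\|_*\le\sqrt k\,\|B^{\rm c}\|_F\le h\sqrt{2P/w}\le\beta,\qquad\text{where }\beta=3hP/\sqrt n .$$

For the stream $Z^\eta$, let $X$ equal $B^{\rm c}/\eta$ on the block whose rows index the spikes and whose columns index $B$. Let $X$ be zero elsewhere. The error consists of $B^{\rm e}$ and the spikes, so

$$\mathrm{OPT}(Z^\eta)\le\beta/\eta+k\eta+\mu P. \tag{B.1}$$

The choice $\eta=\sqrt{\beta/k}$ gives the first bound in (4.3).

Alternatively, add the identity on the spike indices to $X$. The spikes then have no error, and the cost is at most $\beta/\eta+k+\mu P$. The choice $\eta=\beta/k$ gives the second bound.

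Finally, $\|b_j\|_1\le2h+1$, and in both cases $\eta\le\max\{1,\beta\}\le 2n^{5/6}$. Both streams are therefore admissible. ∎

### B.2 Proof of the lower bound in Theorem 4.1

Take $h=1$ and $\eta=\sqrt{\beta/k}$. By (2.1) and Proposition 4.3, every run on $Z^\eta$ costs at least $P$.

*Case 1: $p'<100\sqrt n$.* Here $\rho=O(n^{1/4})$. Use the Hadamard frame, with $P$ the largest power of two not exceeding $\min\{p,n/2\}$. Then (B.1) gives $\mathrm{OPT}(Z^\eta)\le4Pn^{-1/4}$.

*Case 2: $p'\ge100\sqrt n$.* Let $P=\lfloor p'/4\rfloor\ge16\sqrt n$ and $x=P^{1/2}n^{1/4}$. By Bertrand's postulate there is an odd prime $q\in[x,2x]$. Then $P\le q^2$ and $k=2q\le4x\le P$. So the second frame of Lemma A.3 exists and $k+P\le p$. By (B.1),

$$\frac{\mathrm{OPT}(Z^\eta)}P\le x^{-1/2}+\frac{8\sqrt x}{P^{1/2}n^{1/4}}=\frac9{P^{1/4}n^{1/8}}=O(1/\rho).$$

In both cases $P\ge p'/8$, $\|b_j\|_1\le3$ and $\eta\le3$. ∎

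### B.3 Proof of Proposition 4.4

**Optimality conditions.** The function $\psi_t(x)=\mathrm{Tr}\,(N_{t-1}+xx^\top)^{1/2}$ is convex and differentiable. Its gradient at $x_t$ is

$$a_t=N_t^{-1/2}x_t .$$

The matrix $N_t$ is block diagonal with respect to $[t]$ and its complement, so $a_t$ is supported on $[t]$. Optimality in (3.1) gives a vector $y_t$ with

$$\|y_t\|_\infty\le1,\qquad\langle y_t,e_t\rangle=\|e_t\|_1,\qquad a_t(s)=\langle z_s,y_t\rangle\quad(s\le t).$$

Consequently,

$$\omega_t=\langle Zx_t+e_t,y_t\rangle=\langle a_t,x_t\rangle+\|e_t\|_1\ge0 .$$

Since $x_tx_t^\top\preceq N_t$, we also have $\omega_t=a_t(t)\le\|a_t\|_2\le1$.

**The cost.** Convexity gives $\psi_t(x_t)-\psi_t(0)\le\langle a_t,x_t\rangle$. Summing over $t$ yields

$$\mathrm{Tr}\,N_n^{1/2}-n\delta+\|E\|_1\le\sum_t\omega_t. \tag{B.2}$$

As $\|X\|_*\le\mathrm{Tr}\,N_n^{1/2}$ and $n\delta=1/n$, the cost bound follows. Inequality (B.2) also gives $\|N_n\|\le4n^2$.

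**The spectral bound.** Let $A=(a_1,\dots,a_n)$. For $s\ge0$, put $H_t=N_t+s^2I$, and let $A(s)$ have columns $H_t^{-1}x_t$. The identity $N^{-1/2}=\frac2\pi\int_0^\infty(N+s^2I)^{-1}ds$ shows that $A=\frac2\pi\int_0^\infty A(s)\,ds$.

By the Sherman–Morrison formula,

$$H_{t-1}^{-1}-H_t^{-1}=\frac{H_t^{-1}x_tx_t^\top H_t^{-1}}{1-x_t^\top H_t^{-1}x_t}\succeq H_t^{-1}x_tx_t^\top H_t^{-1}.$$

Summing over $t$, we obtain

$$A(s)A(s)^\top\preceq\Big(\frac1{\delta^2+s^2}-\frac1{4n^2+s^2}\Big)I .$$

Thus $\|A(s)\|\le\min\{1/\delta,\ 1/s,\ 2n/s^2\}$. Splitting the integral at $\delta$ and $2n$ gives

$$\|A\|\le\tfrac2\pi\big(2+\ln(2n^3)\big)\le2+2\ln n .$$

Finally, $\mathrm{up}(Z^\top Y)=A-\mathrm{diag}(\omega_1,\dots,\omega_n)$, which has norm at most $\kappa$. ∎

### B.4 Proof of Proposition 4.5

Let $J=I-\mathrm{up}(M)/\theta$. This matrix is upper triangular with unit diagonal, and $\|J^{-1}\|\le2$. Define

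$$F=J^{-1}\mathrm{up}(S)/\theta,\qquad K=J^{-1}R/\theta .$$

Then $F$ is strictly upper triangular, so $\mathrm{Tr}\,F=0$. Moreover, $\|F\|_F\le2\|S\|_F/\theta$ and $\sigma_i(K)\le2\sigma_i(R)/\theta$.

The matrix

$$J(I+F+K)=I+\big(R-\mathrm{up}(R)\big)/\theta$$

is lower triangular, with diagonal entries $1+R_{tt}/\theta$. We have $\det J=1$, and $\ln(1+x)\ge x/2$ on $[0,1]$. Lemma A.4 therefore gives

$$\frac{\mathrm{Tr}\,R}{2\theta}\le\ln\det(I+F+K)\le\frac{2\|S\|_F^2}{\theta^2}+\sum_i\ln\Big(1+\frac{4\sigma_i(R)}\theta\Big).$$

Multiplying by $2\theta$ completes the proof. ∎

### B.5 Proof of Proposition 4.6

Write $m=\sum_t\omega_t$, which we may assume is positive. Put $\ell=\ln(1+2n^{\alpha+1})$. Let $(X^*,E^*)$ be an optimal solution, of value $\Gamma$. Set $\varepsilon_t=\|e_t^*\|_1$, so that $\sum_t\varepsilon_t\le\Gamma$.

**Step 1: a bound from the dimension.** The matrix $Z^\top Y$ has rank at most $p$ and norm at most $n^{\alpha+1}$. Apply Proposition 4.5 with $R=Z^\top Y$, $S=0$ and $\theta=2\kappa$. This gives $m\le4\kappa\ell p$. Since each $\omega_t\le1$,

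$$m\le\bar m,\qquad\text{where }\bar m=\min\{n,\ 4\kappa\ell p\}.$$

For the rest of the proof, set

$$\tau=\max\{\sqrt{2\kappa}\,n^{1/4},\ n^{1/8}\bar m^{1/4}\},\qquad\theta=\tau^2/\sqrt n. \tag{B.3}$$

Then $\tau\ge2$, $\theta\ge2\kappa\ge6$, and $\tau\le C\min\{\rho\sqrt{\ln n},n^{3/8}\}$. It suffices to prove $m\le C\tau\Gamma$.

**Step 2: splitting the data.** Write $X^*=X_1+X_2$, where $X_1$ collects the terms of the singular value decomposition with singular value above $1/2$. Then $\operatorname{rank}X_1\le2\Gamma$, $\|X_2\|\le1/2$ and $\|X_2\|_*\le\Gamma$. Feasibility reads $Z(I-X_2)=ZX_1+E^*$. Hence

$$Z=L+E^*W+E^*,\qquad L=ZX_1(I-X_2)^{-1},\quad W=X_2(I-X_2)^{-1}, \tag{B.4}$$

with $\operatorname{rank}L\le2\Gamma$ and $\|W\|_*\le2\Gamma$.

**Step 3: grouping the samples.** Indices with $\varepsilon_t>\omega_t/\tau$ contribute at most $\tau\Gamma$ to $m$. Indices with $\omega_t\le m/(2n)$ contribute at most $m/2$. Discard both kinds.

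For $j\ge0$, put $\xi_j=2^jm/(2n)$. Let $T_j$ be the set of remaining indices with $\xi_j<\omega_t\le2\xi_j$. Then

$$|T_j|\le m/\xi_j=2^{1-j}n, \tag{B.5}$$

so at most $2+\log_2n$ of these sets are nonempty.

**Step 4: one group.** Fix a nonempty $T=T_j$. By (B.4), the matrix $M=Z_T^\top Y_T$ equals $R+S$, where

$$R=L_T^\top Y_T+R_2,\qquad R_2=W_T^\top\big(E^{*\top}Y_T\big),\qquad S=(E_T^*)^\top Y_T .$$

We first check the hypotheses of Proposition 4.5. The matrix $\mathrm{up}(M)$ is a principal submatrix of $\mathrm{up}(Z^\top Y)$, so its norm is at most $\kappa\le\theta/2$. For $s,t\in T$ we have $|S_{st}|\le\varepsilon_s\le\omega_s/\tau$. Thus

$$\omega_t/2\le R_{tt}\le3\omega_t/2\le\theta .$$

The same entrywise bound, together with (B.5), gives

$$\|S\|_F^2\le|T|\sum_{s\in T}\varepsilon_s^2\le|T|\,\frac{2\xi_j}\tau\sum_{s\in T}\varepsilon_s\le\frac{2\bar m}\tau\sum_{s\in T}\varepsilon_s. \tag{B.6}$$

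For every $s\in[n]$, row $s$ of $E^{*\top}Y_T$ has Euclidean norm at most $|T|^{1/2}\varepsilon_s$. So the nuclear norm of this matrix is at most $|T|^{1/2}\Gamma$. By Lemma A.1(2),

$$\sum_i\sigma_i(R_2)^{1/2}\le\sqrt2\,|T|^{1/4}\,\Gamma .$$

The entries of $R=M-S$ are bounded by $2n^\alpha$, so $\|R\|\le2n^{\alpha+1}$. Use this bound for the first $\operatorname{rank}L$ singular values of $R$. For the others, use Lemma A.1(1) and $\ln(1+x)\le\sqrt x$. The result is

$$\sum_i\ln\Big(1+\frac{4\sigma_i(R)}\theta\Big)\le2\ell\,\Gamma+\frac{2\sqrt2\,|T|^{1/4}\,\Gamma}{\sqrt\theta}. \tag{B.7}$$

Inserting (B.6) and (B.7) into Proposition 4.5, we find

$$\sum_{t\in T}\omega_t\le2\,\mathrm{Tr}\,R\le8\theta\ell\,\Gamma+8\sqrt{2\theta}\,|T|^{1/4}\,\Gamma+\frac{16\bar m}{\tau\theta}\sum_{s\in T}\varepsilon_s .$$

**Step 5: summing.** By (B.5), $\sum_j|T_j|^{1/4}\le8n^{1/4}$. Adding the groups and the discarded indices gives

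$$\frac m2\le\Gamma\Big(\tau+8\theta\ell\,(2+\log_2n)+91\sqrt\theta\,n^{1/4}+\frac{16\bar m}{\tau\theta}\Big).$$

By (B.3), $\sqrt\theta\,n^{1/4}=\tau$ and $\bar m/(\tau\theta)=\bar m\sqrt n/\tau^3\le\tau$. Also $\theta\le C\tau n^{-1/8}$, so the second term is at most $C\tau n^{-1/8}\ln^2n\le C\tau$. Therefore $m\le C\tau\Gamma$. ∎

### B.6 Proof of the upper bound in Theorem 4.1 and of Corollary 4.2

Every row of an $n\times n$ matrix $X$ has $\ell_1$ norm at most $\sqrt n\|X\|_*$. Hence $\|ZX\|_1\le\sqrt n\|X\|_*\|Z\|_1$, and

$$\mathrm{OPT}(Z)\ge\min_{\nu\ge0}\Big(\nu+\max\{0,1-\sqrt n\,\nu\}\,\|Z\|_1\Big)=\min\{\|Z\|_1,\ n^{-1/2}\}.$$

If $\|Z\|_1\ge1/n$, then $1/n\le\mathrm{OPT}(Z)$. Propositions 4.4 and 4.6 then give the claim.

If $\|Z\|_1<1/n$, then $\mathrm{OPT}(Z)=\|Z\|_1\ge\sum_t\omega_t$. Every eigenvalue of $N_n^{1/2}$ is at least $\delta$, so (B.2) gives

$$\|E\|_1\le\|Z\|_1,\qquad\|N_t\|^{1/2}\le\delta+\|Z\|_1\le2/n .$$

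Since $\|a_t\|_2\le\|Z\|_1$, we get $\|x_t\|_2=\|N_t^{1/2}a_t\|_2\le2\|Z\|_1/n$. Thus $\|X\|_*\le2\|Z\|_1$ and $\mathrm{ALG}(Z)\le3\,\mathrm{OPT}(Z)$. This proves Theorem 4.1.

For the corollary, place the retained columns first, which does not change $\mathrm{OPT}(Z)$. Then apply (2.1) to Algorithm 1. The lower bound is given by the pair $B$, $Z^\eta$ of Section B.2. ∎

### B.7 Proof of Theorem 5.1

Suppose the algorithm is $r$-competitive. Run it on the stream $Z^\eta$ of Proposition 4.3 and on $Z^0$, which is $B$ followed by zeros. The leading $wP\times wP$ block $X'$ of its output has the same distribution on both streams.

On $Z^0$, the cost is at least $\|B^{\rm c}(I-X')\|_1$ and the optimum is at most $P$. On $Z^\eta$, all samples after $B$ vanish in the rows of $B^{\rm e}$. The cost there is therefore at least $\|X'\|_*+\|B^{\rm e}(I-X')\|_1$. Taking expectations in (4.2) gives

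$$\frac1r\le\frac1h+\frac{\mathrm{OPT}(Z^\eta)}P .$$

First take $k=P=q=1$, $\mu=0$ and $h=n^{1/6}$. Then (4.3) yields $1/r\le5n^{-1/6}$. This proves the theorem if $p'<256$.

Otherwise, also take $P=\lfloor p'/4\rfloor\ge64$, $h=P^{1/3}$ and an odd prime $q\in[P^{2/3},2P^{2/3}]$. Then $P\le q^2$ and $k=2q\le P$, so the second frame of Lemma A.3 is available. Now (4.3) yields $1/r\le10P^{-1/3}$. The two bounds together prove the theorem. ∎

### B.8 Proof of Theorem 5.2

If $p'<100\sqrt n$, take $k=P=q=1$ and $\mu=0$. Otherwise take the frame from Case 2 of Section B.2. Let $h=1$ and $\eta=\sqrt{\beta/k}$. In both cases,

$$k\le4n^{3/4},\qquad\beta/\eta+k\eta+\mu P=O(P/\rho).$$

With probability $2k(\ln n)/n$, a sample is a uniformly chosen spike. Otherwise it is a uniformly chosen $b_j$. These vectors are nonzero, have $\ell_1$ norm at most $3$, and span the space.

Call the first $n_0=\lfloor n/(80\ln n)\rfloor$ samples the *prefix*. Let $\mathcal I\subseteq[k]$ index the spikes absent from the prefix. Let $\tilde g_j$ be $g_j$ with the entries outside $\mathcal I$ set to zero. Consider the following events.

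1. Every spike occurs in the stream. This fails with probability at most $kn^{-2}$.
2. The stream contains at most $40k\ln n$ spikes, and the prefix at most $k/2$. By Markov's inequality, this fails with probability at most $1/10$.
3. Each $b_j$ occurs at most $24w\ln n$ times. Its mean count is at most $4w$, so by Lemma A.2 this fails with probability $o(1)$.
4. For all $j,l$, the number $\langle\tilde g_j,g_l\rangle$ is within $\sqrt{8k\ln n}$ of $\frac{|\mathcal I|}k\langle g_j,g_l\rangle$. Given its size, $\mathcal I$ is a uniform subset. By Lemma A.2, this fails with probability at most $2n^{-2}$.

All four events hold with probability at least $3/4$. Assume that they do.

**The whole stream is cheap.** Represent the upper blocks of the non-spike samples using one copy of each spike, as in (B.1). There are at most $n\le4wP$ such samples. Therefore

$$\mathrm{OPT}(Z)\le2\beta/\eta+40k\eta\ln n+4\mu P=O\big(P(\ln n)/\rho\big).$$

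**The prefix is expensive.** If $k=1$, event 2 gives $\tilde g_1=g_1$. Otherwise $|\mathcal I|\ge k/2$ and $q\ge n^{1/4}$, and we use event 4. In both cases,

$$q/4\le\langle\tilde g_j,g_j\rangle\le q,\qquad|\langle\tilde g_j,g_l\rangle|\le5\sqrt{q\ln n}\quad(l\ne j).$$

Define $y_j$ as in Section B.1, with $\tilde g_j$ in place of $g_j$. Then $\|y_j\|_\infty\le5\sqrt{\ln n}$. The vector $y_j$ is orthogonal to every spike in the prefix and to every $b_l$ with $l\ne j$. Also $1/(4w)\le\langle y_j,b_j\rangle\le1/w$.

Let $Y$ have the column $y_j$ at each occurrence of $b_j$ in the prefix, and a zero column at each spike. After a permutation of indices, $Z_{[n_0]}^\top Y$ is block diagonal with constant blocks. By event 3, its norm is at most $24\ln n$. Its trace is at least

$$\frac{n_0-k/2}{4w}\ge \frac{cP}{\ln n}.$$

For any feasible pair $(X,E)$ on the prefix, this trace equals

$$\langle Z_{[n_0]}^\top Y,X\rangle+\langle Y,E\rangle\le24\ln n\,\big(\|X\|_*+\|E\|_1\big).$$

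Hence $\mathrm{OPT}(Z_{[n_0]})\ge cP/\ln^2n$, and (2.1) completes the proof. ∎
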